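\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bsi}{\bm{\sigma}}
\newcommand{\cue}{\bm{\eta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Learning a planted Hopfield pattern in one pass: with $O(1)$ bits per weight it takes order $N\log^2N$ noisy examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Hopfield model with planted patterns, a student that stores its whole training set can learn a pattern of $N$ bits from order $N$ high-temperature examples. We ask what remains of this when the student sees each example once and keeps only $b$ bits per weight, with $2\le b\le N^{o(1)}$ and no restriction on the learning rule. For every fixed teacher inverse temperature $\beta<1$ we determine the number of examples required to within a factor $4$. It is of order $N\log^2N/b$ as long as $b=O(\log N)$. Bounded precision therefore costs a second logarithm, beyond the one known for online gradient methods. If the student starts from a cue with vanishing overlap $N^{-o(1)}$, we find the exact constant under a mild growth condition. The critical precision is then $\frac12\log_2N$ bits per weight: below it the optimal learning speed is proportional to $b$, and above it the speed no longer depends on $b$.
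\end{abstract}

\section{Introduction}

How much of its training set must a neural network keep in order to learn from it? If it may keep little more than its own weights, how many further examples does it need?

Alemanno, Camanzi, Manzan and Tantari \cite{acmt} compare learning by memorization with learning by generalization in a teacher-student version of the Hopfield model \cite{hopfield,bgst}. At teacher inverse temperature $\beta>1$ a single example is macroscopically aligned with the signal, and it is enough to memorize it. At $\beta<1$ their replica computation predicts that the student generalizes from $M=\gamma N$ examples as soon as
\begin{equation}\label{eq:gc}
\gamma>\gamma_c:=\frac{(1-\beta)^2}{\beta^2}.
\end{equation}
This student has only $N$ binary weights. However, it samples them from a Hopfield posterior whose couplings are built from the whole training set, so it uses order $N^2$ bits. In this work we show how far the result can be carried over to students whose entire memory is comparable to the size of their weights. Synapses with finitely many states are a classical constraint in the theory of associative memory \cite{amitfusi,bennafusi}.

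Particular online rules for this kind of problem are well understood, starting with Oja's Hebbian rule \cite{oja,vdbr}. Online gradient descent needs about $N\log N$ examples to escape from a random initial condition \cite{bgj}, and Dey \cite{dey} recently found the exact constant for Oja's rule on spiked Gaussian data. These works use real-valued weights. Lower bounds against all memory-bounded learners are known for parity learning \cite{raz}, regression \cite{ssv}, tensor and sparse principal component analysis \cite{dh,ghps} and other high-dimensional problems \cite{mst}. We know of none that gives more than order $N\log N$ examples for a dense rank-one spike in the covariance when at least $N$ bits are available.

The closest result in spirit is due to Braverman, Garg and Woodruff \cite{bgw}. They proved that a one-pass algorithm computing the majority of $n$ random bits with high probability must hold order $\log n$ bits of information; see also \cite{bgz}, and \cite{wwd} for streaming mean estimation. We borrow their idea of splitting the content of the memory according to its age. In our problem the examples have mean zero, and the student can only count with the help of its own very poor estimate of the signal. The main task is to prove that the loss due to the poor estimate and the loss due to the cost of counting \emph{multiply}, and to find the constant in the product.

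The rest of this Introduction defines the model. Section \ref{sec:results} states the results and explains their mechanism. Section \ref{sec:proofs} contains the proofs, which make no use of the replica method.

Fix $\beta\in(0,1)$. The \emph{signal} $\bxi$ is uniform on $\{-1,1\}^N$. Given $\bxi$, the examples $\bs^1,\bs^2,\ldots\in\{-1,1\}^N$ are independent, with the Curie--Weiss law of \cite{acmt},
\begin{equation}\label{eq:teacher}
P(\bs|\bxi)\propto\exp\Big(\frac{\beta}{N}\sum_{i<j}\xi_i\xi_js_is_j\Big)\propto\exp\Big(\frac{\beta}{2N}(\bxi\cdot\bs)^2\Big).
\end{equation}
The student may also receive a \emph{cue} $\cue\in\{-1,1\}^N$ of overlap $m\in[0,1)$. Given $\bxi$, its entries are independent of each other and of the examples, with means $m\xi_i$. The case $m=0$ means that there is no cue.

A \emph{student with $b$ bits per weight} starts from a fixed state $W_0$ and computes
\begin{equation}
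W_t=\Psi_t(W_{t-1},\bs^t,\cue)\quad(1\le t\le M),\qquad \bsi=\Psi(W_M,\cue)\in\{-1,1\}^N,
\end{equation}
where each $W_t$ ranges over a set of at most $2^{bN}$ states. The maps are arbitrary. They may depend on all the parameters and on an independent random seed. Only the state carried from one example to the next is charged, and its bits need not be attached to individual weights. Since the law \eqref{eq:teacher} is invariant under $\bxi\to-\bxi$, we measure the performance by $\E|Q|$, where
\begin{equation}
Q=\frac{\bsi\cdot\bxi}{N}.
\end{equation}
All limits are for $N\to\infty$. Throughout, $b=b_N$ satisfies $1\le b\le N^{o(1)}$, and we set
\begin{equation}
\phi:=\min\Big\{1,\frac{2b}{\log_2N}\Big\}.
\end{equation}

\section{Results}\label{sec:results}

\subsection{Learning from scratch with few bits per weight}

\begin{thm}\label{thm:1}
Let $0<\beta<1$, $1\le b\le N^{o(1)}$ and $m=0$. Fix $\delta>0$ and put
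\[
M_b=\frac{\gamma_c}{\phi}\,N\ln N .
\]
\begin{enumerate}
\item[(i)] If $M\le(\frac14-\delta)M_b$, every student with $b$ bits per weight has $\E|Q|\to0$.
\item[(ii)] If $M\ge(1+\delta)M_b$ and $b\ge2$, some student with $b$ bits per weight has $\E|Q|\to1$.
\end{enumerate}
\end{thm}

For fixed $b\ge2$, order $N\log^2N$ examples are thus necessary and sufficient. The lower bound also covers $b=1$, and hence every online rule that acts on the binary weights of \cite{acmt} alone. The $N\log N$ examples of Oja's rule can be matched, up to a constant, only with order $\log N$ bits per weight. No encoding of the state avoids this.

We do not determine the constant between $\frac14$ and $1$ in Theorem \ref{thm:1}. The next theorem suggests that it is $1$.

\subsection{Learning from a cue: the critical precision}

It is customary to break the symmetry with a weak bias towards the signal, as the external field does in \cite{acmt}. When the bias is a cue that vanishes more slowly than any power of $N$, our bounds match.

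\begin{thm}\label{thm:2}
Let $0<\beta<1$ and $1\le b\le N^{o(1)}$, and let $m\to0$ with $m\ge N^{-o(1)}$. Fix $\delta>0$ and put
\[
M_{b,m}=\frac{\gamma_c}{\phi}\,N\ln\frac1{m^2}.
\]
\begin{enumerate}
\item[(i)] If $M\le(1-\delta)M_{b,m}$, every student with $b$ bits per weight has $\E|Q|\to0$.
\item[(ii)] If $M\ge(1+\delta)M_{b,m}$, $b\ge2$ and $\ln(1/m)/\ln(2/\phi)\to\infty$, some student with $b$ bits per weight has $\E|Q|\to1$.
\end{enumerate}
\end{thm}

The last condition in (ii) is automatic when $b$ is at least a constant times $\log N$. It holds for every $b$ when $m$ is smaller than all powers of $1/\log N$.

The critical load \eqref{eq:gc} acquires a second meaning. It is the load that an optimal online student of high precision spends to multiply its squared overlap by $e$. Below $b_c=\frac12\log_2N$ this load becomes $\gamma_cb_c/b$. The optimal student that we construct does not spread its memory evenly. It runs Oja's rule with about $b_c$ bits on a fraction $\phi$ of the weights, and ignores the others until the end.

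When $b\ll\log N$, even a macroscopic cue cannot be improved by an extensive dataset.

\begin{proposition}\label{prop:cue}
Let $0<\beta<1$, $m\in[0,1)$ and $\gamma<\infty$ be fixed, and let $1\le b=o(\log N)$. After $M\le\gamma N$ examples, every student with $b$ bits per weight has $\E|Q|\le m+o(1)$.
\end{proposition}

\subsection{Growth of information vs memory size}

All the lower bounds come from one inequality. A \emph{record} at time $t$ is a discrete random variable $R$ that determines $(\cue,W_t)$ and that,given $\bxi$, is independent of the later examples. We write $I$ and $H$ for mutual information and entropy in nats, and $\bxi_{-i}$ for $\bxi$ without its $i$-th entry. We measure a record by
\begin{equation}\label{eq:han}
\cE(R):=\sum_{i=1}^NI(\xi_i;R\,|\,\bxi_{-i})\ \ge\ I(\bxi;R).
\end{equation}
The inequality follows from the chain rule and the independence of the $\xi_i$.

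\begin{proposition}\label{prop:growth}
Let $0<\beta<1$ and $1\le b\le N^{o(1)}$, and fix $\alpha\in(0,\frac12)$ and $\eps>0$. For every deterministic student with $b$ bits per weight and every record $R$, there is a record $R'$, taken $M$ examples later, such that
\begin{equation}
\cE(R')\le(1+o(1))\big(\cE(R)+2N^{1-\alpha}\big)\exp\Big(\frac{1+\eps}{1-2\alpha}\,\frac{\phi M}{\gamma_cN}\Big).
\end{equation}
The term $o(1)$ is uniform in the student, in $R$ and in $M$.
\end{proposition}

The mechanism is as follows. Each example comes with a hidden unit $z_t$, and the information about the signal lies in the sum $\sum_tz_t\bs^t$. A student with bounded memory can use only a few linear combinations of the hidden units of a block of examples. Its knowledge of these is proportional to what it already knows about $\bxi$. This limits it to exponential growth and produces the first logarithm.

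To carry a fraction $\phi$ of the usable part of the sum, the student must also spend about $\frac12\phi N$ bits on the examples whose age lies in $[\ell,2\ell]$, for most dyadic $\ell$. This produces the second logarithm. Our proof controls the ages between $N^\alpha$ and $N^{1-\alpha}$, which explains the factor $1-2\alpha$.

\section{Proofs}\label{sec:proofs}

We first collect some standard tools. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-N^c}$ for some $c>0$ and all large $N$.

A random vector $Y$ is \emph{$\varsigma$-subgaussian} if $\E e^{u\cdot Y}\le e^{\varsigma|u|^2/2}$ for all $u$. By Gaussian linearization, for $0\preceq A\preceq\Id$ and $0<x<1$,
\begin{equation}\label{eq:sg}
\E\exp\Big(\frac{x}{2\varsigma}Y^\top AY\Big)\le\det(\Id-xA)^{-1/2}\le(1-x)^{-\tr A/2}.
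\end{equation}
By Hoeffding's lemma, a vector of martingale differences, each conditionally confined to an interval of length $2$, is $1$-subgaussian. Under an even density $e^{-f}$ with $\nabla^2f\succeq\varsigma^{-1}\Id$, every odd $1$-Lipschitz function is $\varsigma$-subgaussian (the Bakry--\'Emery criterion and Herbst's argument \cite{bgl}). We also use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E\psi(Y,Y')\le I(Y;Y')+\ln\E_\otimes e^{\psi(Y,Y')},
\end{equation}
where $\E_\otimes$ refers to the product of the two marginals.

Put $\chi=1/(1-\beta)$ and $\lambda=\beta\chi$, so that $\gamma_c=\lambda^{-2}$. We attach to each example a hidden unit $z\in\mathbb R$, with joint law proportional to $\exp(-z^2/2+\sqrt{\beta/N}\,z\,\bxi\cdot\bs)$. Then $z$ is independent of $\bxi$. Its density is proportional to $e^{-z^2/2}\cosh^N(\sqrt{\beta/N}z)$ and satisfies the criterion above with $\varsigma=\chi$. Given $(\bxi,z)$, the $s_i$ are independent with means $\xi_i\tau$, where $\tau=\tanh(\sqrt{\beta/N}z)$. Hence
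\begin{equation}\label{eq:cw}
\E[e^{u\cdot\bs}|\bxi]\le\exp\Big(\frac{|u|^2}{2}+\frac{\lambda(u\cdot\bxi)^2}{2N}\Big),\qquad
\E[\bs\bs^\top|\bxi]=\Id+\frac{\lambda_N}{N}(\bxi\bxi^\top-\Id),
\end{equation}
where $\lambda_N=N\E\tau^2\le\lambda$, and $\lambda_N\to\lambda$ by dominated convergence.

Let the rows of a matrix $X$ be at most $h$ examples, where $N^c\le h=o(N)$, and let $z$ now denote the vector of their hidden units. For each fixed $\delta>0$, w.o.p.
\begin{equation}\label{eq:typ}
|z|^2\le(1+\delta)\chi h,\qquad|X\bxi|^2\le2\chi hN,\qquad\|X\|^2\le(1+\delta)N.
\end{equation}
The first two bounds follow from \eqref{eq:sg} and \eqref{eq:cw}. For the third, write $X=G+\tau\bxi^\top$, where $\|\tau\bxi^\top\|\le|z|$. For a fixed unit vector $u$, the vector $G^\top u$ is $1$-subgaussian, so $|G^\top u|^2\le(1+\delta/2)N$ outside an event of probability $e^{-cN}$. A union bound over a sufficiently fine net, of size $e^{O(h)}$, gives the claim.

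\begin{proof}[Proof of Theorem \ref{thm:1}(i), Theorem \ref{thm:2}(i) and Proposition \ref{prop:cue}]
By fixing the best value of the seed, we may assume that the student is deterministic. Let $R'$ be a record at the final time. Given $\cue$, the vector $\bxi-m\cue$ is $1$-subgaussian. Apply \eqref{eq:dv} conditionally on $\cue$, with $\psi=(\bsi\cdot(\bxi-m\cue))^2/4N$. By \eqref{eq:sg},
\begin{equation}\label{eq:Q}
\E|Q|\le m+2\sqrt{\frac{I(\bxi;R'|\cue)+1}{N}}.
\end{equation}
The cue is a record at time $0$, with $\cE(\cue)=I(\bxi;\cue)\le Nm^2$. By \eqref{eq:han}, $I(\bxi;R'|\cue)\le\cE(R')-\cE(\cue)$. It is therefore enough to show that this difference is $o(N)$.

In Proposition \ref{prop:cue} we have $\phi M/N\to0$, so this follows from Proposition \ref{prop:growth} with $\alpha=\frac14$.

In Theorem \ref{thm:2}(i), choose $\alpha$ and $\eps$ with $(1-\delta)(1+\eps)/(1-2\alpha)\le1-\delta/2$. Since $N^{-\alpha}\le m^2$ for large $N$, we get $\cE(R')=O(Nm^2\cdot m^{-2+\delta})=o(N)$.

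In Theorem \ref{thm:1}(i), fix an integer $J$ and put $\alpha_j=\frac12(1-j/J)$. For $j=1,\dots,J-2$ in turn, apply Proposition \ref{prop:growth} with $\alpha=\alpha_j$ to a stage of at most
\[
\frac{1-2\alpha_j}{1+\eps}\,\frac{M_b}{2J}=\frac{j}{2J^2}\,\frac{M_b}{1+\eps}
\]
examples. In each stage the exponential factor is at most $N^{1/2J}$. By induction, $\cE=O(N^{1-\alpha_{j+1}})$ after stage $j$, so $\cE=O(N^{1-1/2J})$ at the end. For $J$ large and $\eps$ small, the stages cover $(\frac14-\delta)M_b$ examples.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:growth}]
We may take $\eps$ small and prove the bound with $1+O(\eps)$ in place of $1+\eps$. Here and in the four lemmas below, the constants in $O(\eps)$ depend only on $\alpha$ and $\beta$. The constants $C$ and $c$ may also depend on $\eps$, and $N$ is large. Put
\[
S=bN\ln2,\qquad T=\lceil N^{\alpha+\eps}\rceil,\qquad L=\lfloor N^{1-\alpha-\eps}\rfloor.
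\]
Consider an \emph{epoch} of $L$ examples following the record $R$, and number them $1,\dots,L$. Write $\omega=(\bxi,R)$, and let a subscript $\omega$ denote conditioning on its value. Given $\omega$, the examples are i.i.d., $W_0$ is constant, and $(W_t)$ is a Markov chain. We extend time to $\mathbb Z$, with no examples outside the epoch, $W_t=W_0$ for $t<0$, and $W_t=W_L$ for $t>L$. For an interval $B=(t_1,t_2]$ define
\begin{equation}
Y_B=\sqrt{\frac\beta N}\sum_{t\in B\cap(0,L]}\big(z_t\bs^t-\E_\omega z_t\bs^t\big),\qquad
a_B=\E_\omega[Y_B|W_{t_1},W_{t_2}],\qquad v_B=\E_\omega|a_B|^2.
\end{equation}
The subtracted mean is small: each coordinate of $\sqrt{\beta/N}\,\E_\omega z_t\bs^t$ is at most $\lambda/N$ in absolute value. Finally, put
\begin{equation}
k=k(\omega)=\big\lceil\ln^+\big(2^NP(\bxi|R)\big)+N^{1-\alpha}\big\rceil,\qquad\kappa=\frac{2k}{\gamma_cN}.
\end{equation}
Since $x\ln x\ge-1/e$, inequality \eqref{eq:han} gives $\E k\le\cE(R)+N^{1-\alpha}+2$.

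Combining Lemmas \ref{lem:score} and \ref{lem:ages} below, we find
\[
\cE(R,W_L)-\cE(R)\le\frac{1+O(\eps)}{1-2\alpha}\,\frac{\phi L}{\gamma_cN}\,\E k+\frac{CL^2}{N}.
\]
The exceptional $\omega$ of Lemma \ref{lem:ages} are absorbed in the last term, because $v_{(0,L]}$ is always bounded by a power of $N$. As $L=o(\phi N^{1-\alpha})$, it follows that
\[
\cE(R,W_L)+2N^{1-\alpha}\le\big(\cE(R)+2N^{1-\alpha}\big)\Big(1+\frac{1+O(\eps)}{1-2\alpha}\,\frac{\phi L}{\gamma_cN}\Big).
\]
The pair $(R,W_L)$ is again a record, so we can iterate. We complete a last, shorter epoch with fictitious examples that the student ignores. This costs a factor $1+O(L/N)$.
\end{proof}

The first lemma is a discrete form of the representation of Fisher information by a conditional mean of the score. This representation was used for quantized samples in \cite{bho}.

\begin{lemma}\label{lem:score}
We have $\cE(R,W_L)-\cE(R)\le\frac12(1+O(\eps))\,\E v_{(0,L]}+CL^2/N$.
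\end{lemma}

\begin{proof}
By the chain rule, the left side is $\sum_iI(\xi_i;W_L|\bxi_{-i},R)$. Let $y=\sqrt{\beta/N}\sum_{t=1}^Lz_t\bs^t$. Flipping $\xi_i$ multiplies the joint density of the examples and hidden units by $e^{-2\xi_iy_i}$. It therefore multiplies the probability of $W_L$ by $1+2u_i$, where
\[
u_i=\tfrac12\E_\omega\big[e^{-2\xi_iy_i}-1\,\big|\,W_L\big]\ge-\tfrac12,\qquad\E_\omega u_i=0.
\]
The average of these two laws of $W_L$ depends only on $(\bxi_{-i},R)$. Using it as a reference measure, we obtain
\[
I(\xi_i;W_L|\bxi_{-i},R)\le-\E\ln(1+u_i)\le\frac{1+\eps}{2}\E u_i^2+C\,\E u_i^4.
\]
Given $(\bxi,z)$, the variable $y_i$ has mean at most $\beta|z|^2/N$ in absolute value, and its fluctuation is $\beta|z|^2/N$-subgaussian. Since $z$ is $\chi$-subgaussian, $\E y_i^4e^{8|y_i|}\le C(L/N)^2$. Hence $\E u_i^4\le C(L/N)^2$. By Taylor's formula, $u_i$ equals $-\xi_i(a_{(0,L]})_i$ up to an error with second moment at most $C(L/N)^2$. Summing over $i$ proves the lemma.
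\end{proof}

The next lemma is the place where the two losses multiply. The factor $\kappa$ measures what the student knows, and $\iota$ measures the memory that it spends on a block.

\begin{lemma}\label{lem:block}
W.o.p.\ $\omega$ has the following property. For all $t_1<t_2\le t_3$ with $h:=t_2-t_1\in[T,L]$,
\begin{equation}\label{eq:block}
\E_\omega\big|\E_\omega[Y_{(t_1,t_2]}|W_{t_1},W_{t_3}]\big|^2\le(1+O(\eps))\,\kappa h\Big(\min\Big\{1,\frac{2\iota}{N}\Big\}+\frac1{\ln^2N}\Big),
\end{equation}
where $\iota=H_\omega(W_{t_3}|W_{t_1})-H_\omega(W_{t_3}|W_{t_2})$.
\end{lemma}

\begin{proof}
Fix the three times. Let $X$ and $z$ be the examples and hidden units of $B=(t_1,t_2]$. Let $\cG$ consist of $R$ and the examples of the epoch up to time $t_1$. Put $U=W_{t_2}$, which is a function of $(\cG,X)$. Let $\bm e$ be a unit vector parallel to $\E_\omega[Y_B|W_{t_1},W_{t_3}]$, chosen as a function of $(\omega,W_{t_1},W_{t_3})$. By Jensen's inequality, the left side of \eqref{eq:block} is at most $\E_\omega(\bm e\cdot Y_B)^2$. In the first three steps we do not condition on $\omega$.

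\smallskip\noindent\emph{Step 1: likelihood ratios.}
Let $\nu$ be the uniform law on sign matrices of the size of $X$. By \eqref{eq:teacher} and \eqref{eq:typ}, w.o.p.\ $P(X|\bxi)\le e^{\beta|X\bxi|^2/2N}\nu(X)\le e^{Ch}\nu(X)$. Each of the ratios
\[
\frac{\nu(X)}{P(X|\cG)},\qquad\frac{P(X|\cG)}{P(X|\bxi)},\qquad\frac{P(\bxi|\cG)}{P(\bxi|\cG,U)},\qquad\frac{e^{-S}}{P(U|\cG)}
\]
has expectation at most $1$, so it is at most $e^h$ w.o.p. By Bayes' rule, w.o.p.
\begin{equation}\label{eq:lr}
\frac{P(X|\cG,U)}{\nu(X)}\le e^{S+Ch},\qquad
\frac{P(X|\bxi,\cG,U)}{P(X|\cG,U)}=\frac{P(X|\bxi)}{P(X|\cG)}\,\frac{P(\bxi|\cG)}{P(\bxi|\cG,U)}\le e^{Ch}.
\end{equation}
The same estimates, applied to the examples up to time $t_1$ with $L$ in place of $h$, give w.o.p.
\begin{equation}\label{eq:level}
2^NP(\bxi|\cG)\le e^{CL}\,2^NP(\bxi|R)\le e^k.
\end{equation}

\smallskip\noindent\emph{Step 2: the drift of the block.}
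As in Marton's approach to concentration \cite{marton}, we reveal the entries of $X$ in a fixed order. Let $D_{ti}$ be the conditional mean of $X_{ti}$ given $\cG$, $U$ and the previous entries. The matrix $D$ is a function of $(\cG,X)$, and the first ratio in \eqref{eq:lr} equals $\Lambda=\prod_{t,i}(1+D_{ti}X_{ti})$. The conditional mean of $(1+D_{ti}X_{ti})^{-1/2}$ is
\[
\tfrac12\big(\sqrt{1+D_{ti}}+\sqrt{1-D_{ti}}\big)\le e^{-D_{ti}^2/8}.
\]
Thus $\E[\Lambda^{-1/2}e^{\|D\|_F^2/8}]\le1$, and \eqref{eq:lr} gives $\|D\|_F^2\le CS$ w.o.p.

Let $\PP'$ be the law under which $(\bxi,\cG,U,W_{t_3})$ keeps its distribution, while $X$ is drawn afresh from $P(\cdot|\cG,U)$. Under the true law, $X$ and $W_{t_3}$ are independent given $(\bxi,\cG,U)$. So the true law has, with respect to $\PP'$, a density equal to the second ratio in \eqref{eq:lr}. Under $\PP'$, given $(\bxi,\cG,U,W_{t_3})$, the vector $\bm e$ is fixed and the entries of $X-D$ are martingale differences. By \eqref{eq:sg}, $\E'\exp(|(X-D)\bm e|^2/4)\le2^{h/2}$. Since the density is at most $e^{Ch}$ w.o.p., we conclude that under the true law, w.o.p.
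\begin{equation}\label{eq:innov}
|(X-D)\bm e|^2\le Ch.
\end{equation}

\smallskip\noindent\emph{Step 3: only few combinations of hidden units matter.}
Put $\zeta=\ln^{-3}N$ and $A=D(D^\top D+\zeta N\Id)^{-1}D^\top$. Then $0\preceq A\preceq\Id$, and w.o.p.
\[
\tr A\le\frac{\|D\|_F^2}{\zeta N}\le Cb\ln^3N\le N^{\eps/2}.
\]
Apply Lemma \ref{lem:hidden} conditionally on $\cG$, with $F=2^NP(\cdot|\cG)$, to each of the at most $2N$ possible values of $k$. By \eqref{eq:level} and a union bound, $\beta z^\top Az\le(1+\eps)^6\kappa h$ w.o.p.

The Cauchy--Schwarz inequality gives $(z^\top D\bm e)^2\le z^\top Az\,(|D\bm e|^2+\zeta N)$. By \eqref{eq:typ} and \eqref{eq:innov}, w.o.p.
\[
\Big|\bm e\cdot Y_B-\sqrt{\beta/N}\,z^\top D\bm e\Big|\le\frac{Ch}{\sqrt N},\qquad|D\bm e|^2\le(1+\eps)|X\bm e|^2+Ch.
\]
Both $h/N$ and $h/(\kappa N)$ are $O(N^{-\eps})$, which is smaller than $\zeta$. Hence w.o.p.
\begin{equation}\label{eq:point}
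(\bm e\cdot Y_B)^2\le(1+O(\eps))\,\kappa h\Big(\frac{|X\bm e|^2}{N}+C\zeta\Big)\quad\text{and}\quad|X\bm e|^2\le(1+\eps)N.
\end{equation}

\smallskip\noindent\emph{Step 4: the cost in memory.}
Only polynomially many triples give distinct nontrivial statements. By Markov's inequality, w.o.p.\ $\omega$ is such that, for all of them, \eqref{eq:point} fails with conditional probability at most $e^{-N^c}$. Fix such an $\omega$. Since $\E_\omega|Y_B|^4$ is bounded by a power of $N$, the failure event contributes a negligible amount to $\E_\omega(\bm e\cdot Y_B)^2$. This proves \eqref{eq:block} with $1$ in place of the minimum.

Given $\omega$, the block $X$ is independent of $W_{t_1}$, and $W_{t_2}$ is a function of $(W_{t_1},X)$. Thus
\[
I_\omega(X;W_{t_1},W_{t_3})=H_\omega(W_{t_3}|W_{t_1})-H_\omega(W_{t_3}|W_{t_1},X)=\iota.
\]
Let $\bm e^\perp$ be the component of $\bm e$ orthogonal to $\bxi$. When $X$ is made independent of $\bm e$, the vector $X\bm e^\perp$ is $1$-subgaussian by \eqref{eq:cw}. So \eqref{eq:dv} and \eqref{eq:sg}, with $x=1/(1+\eps)$, give $\E_\omega|X\bm e^\perp|^2\le2(1+\eps)\iota+Ch$. The other component satisfies $\E_\omega|X(\bm e-\bm e^\perp)|^2\le\E_\omega|X\bxi|^2/N\le\chi h$. Hence $\E_\omega|X\bm e|^2\le2(1+\eps)^2\iota+Ch$. Inserting this in \eqref{eq:point} completes the proof.
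\end{proof}

\begin{lemma}\label{lem:hidden}
Let $\bxi$ have an arbitrary density $F$ with respect to the uniform law. Let $(X,z)$ be at most $h\in[T,L]$ examples with their hidden units. Let $A=A(X)$ satisfy $0\preceq A\preceq\Id$, and let $k\ge N^{1-\alpha}$ be deterministic. Then, uniformly in these data,
\[
\PP\Big(F(\bxi)\le e^k,\ \ \tr A\le N^{\eps/2},\ \ \beta z^\top Az>(1+\eps)^6\frac{2kh}{\gamma_cN}\Big)\le e^{-N^c}.
\]
\end{lemma}

\begin{proof}
Let $\PP_0$ be the joint law for uniform $\bxi$. The $L^p$ norms below refer to $\PP_0$. Put
\[
\theta=(1+\eps)\lambda h/N=o(1),\qquad p=1+\eps,\qquad q=1+\eps(1+\eps)\theta.
\]
Let $\Omega$ be the set of $(X,z)$ such that
\[
\frac{\beta|z|^2}{N}\le\theta,\qquad1-\frac{\beta\|X\|^2}{N}\ge\frac{1}{(1+\eps)\chi},\qquad\tr A\le N^{\eps/2},\qquad z^\top Az>2(1+\eps)^5\chi\theta k.
\]
By \eqref{eq:typ}, it suffices to bound $\E_0[F_k(\bxi)\bm1_\Omega]$, where $F_k=F\bm1_{F\le e^k}$.

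Write $y=\sqrt{\beta/N}X^\top z$. Under $\PP_0$, the density of $z$ given $X$ is proportional to $e^{-|z|^2/2}\prod_i\cosh y_i$. It is even, and the Hessian of its negative logarithm is at least $(1-\beta\|X\|^2/N)\Id$. By \eqref{eq:sg} with $\varsigma=(1+\eps)\chi$ and $x=1/(1+\eps)$,
\begin{equation}\label{eq:null}
\PP_0(\Omega)\le\exp\big(-(1+\eps)^3\theta k+CN^{\eps/2}\big).
\end{equation}

Now condition on a value of $z$ with $\beta|z|^2/N\le\theta$. We claim that, for every $f\ge0$,
\begin{equation}\label{eq:hyper}
\big\|\E_0[f(\bxi)|X,z]\big\|_p\le\|f\|_q.
\end{equation}
The pairs formed by $\xi_i$ and the $i$-th column of $X$ are independent, and $q\le p$. By Minkowski's inequality \eqref{eq:hyper} tensorizes, so it suffices to treat $f=1+x\xi_i$ with $|x|\le1$.

In this case $\E_0[f|X,z]=1+x\varrho$, where $\varrho=\tanh y_i$. The variable $\varrho$ is symmetric, with $\E_0\varrho^2\le\theta+\theta^2$ and $\E_0\varrho^4\le C\theta^2$. The even Taylor coefficients of $(1+u)^p$ are nonnegative and sum to $2^{p-1}\le2$. Therefore
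\[
\E_0(1+x\varrho)^p\le1+\frac{p\eps}{2}x^2\,\E_0\varrho^2+x^4\,\E_0\varrho^4,
\]
and so $\|1+x\varrho\|_p^2\le1+(\eps\theta+C\theta^2)x^2\le1+(q-1)x^2$. Bonami's two-point inequality \cite{bonami} states that $1+(q-1)x^2\le\|1+x\xi_i\|_q^2$ for $1\le q\le2$. This proves \eqref{eq:hyper}.

Finally, $\|F_k\|_q\le e^{(q-1)k}$. H\"older's inequality, \eqref{eq:hyper} and \eqref{eq:null} give
\[
\E_0[F_k\bm1_\Omega]\le e^{(q-1)k}\,\PP_0(\Omega)^{\eps/(1+\eps)}\le\exp\big(-\eps^2\theta k+CN^{\eps/2}\big).
\]
The lemma follows because $\theta k\ge\lambda N^\eps$.
\end{proof}

The last lemma adds up the memory spent on blocks of different ages, in the manner of \cite{bgw}. To obtain the exact constant, we work only at the scales where the student loses almost nothing by merging blocks.

\begin{lemma}\label{lem:ages}
Every $\omega$ with the property of Lemma \ref{lem:block} satisfies
\[
v_{(0,L]}\le\frac{1+O(\eps)}{1-2\alpha}\,\phi\kappa L.
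\]
\end{lemma}

\begin{proof}
Write $v=v_{(0,L]}$. If $\phi=1$, use \eqref{eq:block} with the times $(0,L,L)$. Otherwise $\phi=2S/(N\ln N)$. We may assume $v\ge\kappa L/\ln^2N$, since the claim holds if this fails.

Split an interval $B$ into consecutive intervals $B_1,\dots,B_p$. By the Markov property, the conditional mean of $Y_{B_j}$ given the states at all $p+1$ endpoints is $a_{B_j}$. The vectors $a_{B_j}$ are martingale differences, and $a_B$ is a conditional expectation of their sum. Hence
\begin{equation}\label{eq:pyth}
\sum_jv_{B_j}-v_B=\E_\omega\Big|\sum_ja_{B_j}-a_B\Big|^2\ge0.
\end{equation}
Define
\[
V(\ell)=\frac1\ell\sum_{t\in\mathbb Z}v_{(t-\ell,t]},\qquad\cH(\ell)=\sum_{t\in\mathbb Z}H_\omega(W_t|W_{t-\ell}).
\]
The function $\cH$ is nondecreasing, and $0\le\cH(\ell)\le(L+\ell)S$. For integers $1\le p\le r$, inequality \eqref{eq:pyth} gives
\begin{equation}\label{eq:mono}
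v\le V(ph)\le V(h),\qquad rV(rh)\le pV(ph)+(r-p)V(h).
\end{equation}
Also $V(T)\le4\kappa L$, by \eqref{eq:block}.

Take $r=\lceil e^{1/\eps}\rceil$ and $h_j=Tr^j$. Let $n$ be the largest index with $h_n\le\eps L$, so that
\[
n\ln r=(1-2\alpha-2\eps+o(1))\ln N.
\]
Call an index $0\le j<n$ \emph{flat} if $V(h_{j+1})\ge(1-\eps^2/r)V(h_j)$. The sequence $V(h_j)$ is nonincreasing and $V(T)/v\le4\ln^2N$. Thus all but $C\ln\ln N=o(n)$ indices are flat.

Let $j$ be flat, $h=h_j$ and $2\le p\le r$. By \eqref{eq:mono},
\begin{equation}\label{eq:flat}
p\big(V(h)-V(ph)\big)\le r\big(V(h)-V(rh)\big)\le\eps^2V(h).
\end{equation}
For each $t$, split $B=(t-ph,t]$ into $p$ intervals of length $h$, of which $B_1$ is the oldest. The sum over $t$ of the quantities \eqref{eq:pyth} equals $ph(V(h)-V(ph))$, which is at most $\eps^2hV(h)$ by \eqref{eq:flat}. Also $\sum_tv_{B_1}=hV(h)$. By orthogonality and the Cauchy--Schwarz inequality,
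\[
\sum_t\E_\omega\,a_B\cdot a_{B_1}=\sum_tv_{B_1}-\sum_t\E_\omega\Big(\sum_ia_{B_i}-a_B\Big)\cdot a_{B_1}\ge(1-\eps)hV(h).
\]
On the other hand, put $\rho_t=\E_\omega|\E_\omega[Y_{B_1}|W_{t-ph},W_t]|^2$. Then
\[
\E_\omega\,a_B\cdot a_{B_1}=\E_\omega\,a_B\cdot Y_{B_1}\le\sqrt{v_B\rho_t},\qquad\sum_tv_B\le phV(h).
\]
A second use of the Cauchy--Schwarz inequality gives
\[
\sum_t\rho_t\ge(1-\eps)^2\frac{hV(h)}{p}\ge(1-\eps)^2\frac{hv}{p}.
\]
At most $2L$ of the $\rho_t$ are nonzero. Bounding them by \eqref{eq:block}, we obtain
\[
\frac vp\le(1+O(\eps))\,\kappa\Big(\frac2N\big[\cH(ph)-\cH((p-1)h)\big]+\frac{2L}{\ln^2N}\Big).
\]
Now sum over $p=2,\dots,r$ and over the flat indices. We have $\sum_{p=2}^r1/p\ge(1-\eps)\ln r$, and the increments of $\cH$ add up to at most $\cH(h_n)\le(1+\eps)LS$. Therefore
\[
v\,(1-2\alpha)\ln N\le(1+O(\eps))\,\kappa L\Big(\frac{2S}{N}+\frac{C}{\ln N}\Big).
\]
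Since $2S/N=\phi\ln N\ge1$, this is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(ii) and Theorem \ref{thm:2}(ii)]
Fix a small $\eps>0$. Put $\Gamma=\ln N$ in Theorem \ref{thm:1} and $\Gamma=\ln(1/m^2)$ in Theorem \ref{thm:2}. In both cases $\Gamma/\ln(2/\phi)\to\infty$. We condition on $\bxi$. We write $[\,\cdot\,]$ for unbiased random rounding to an adjacent integer, performed independently in each coordinate.

\smallskip\noindent\emph{Step 1: Oja's rule on a subset of the sites.}
Let $n=\lfloor(1-\eps)\phi N\rfloor$ and $\rho=N\ln N$. Let $x_t$ and $\sqrt n\,u$ be the restrictions of $\bs^t$ and $\bxi$ to the first $n$ sites. Let $w_0$ be the restriction of $\cue/\sqrt n$ if there is a cue, and a uniformly random unit vector otherwise. This vector is used only in the first update and need not be stored. The student computes
\[
w_t=\Big[\rho\,\frac{K_tw_{t-1}}{|K_tw_{t-1}|}\Big],\qquad K_t=\Id+\frac\lambda N(x_tx_t^\top-\Id).
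\]
The state $w_t$ is a point of $\mathbb Z^n$ of norm at most $\rho+\sqrt n$. By a volume bound there are at most $(C\rho/\sqrt n)^n$ such points. The state therefore takes $(\frac12+o(1))n\log_2N\le(1-\eps+o(1))bN$ bits.

Undoing the normalizations, $w_t$ is a positive multiple of $y_t$, where $y_0=w_0$ and $y_t=K_ty_{t-1}+d_t$. Given $y_0$, all the examples and the earlier roundings, $d_t$ is centered, with covariance at most $\rho^{-2}|K_ty_{t-1}|^2\Id$. Put
\[
a_t=u\cdot y_t,\qquad g=\lambda\lambda_N(n-1)/N^2.
\]
We use \eqref{eq:cw} and the identity $|(x_tx_t^\top-\Id)y|^2=(n-2)(x_t\cdot y)^2+|y|^2$. Conditionally on the past, they give
\begin{gather*}
\E a_t=(1+g)a_{t-1},\qquad\operatorname{Var}a_t\le\frac{Cg}{n}|y_{t-1}|^2,\\
\E|y_t|^2\le\big(1+(1+o(1))g\big)|y_{t-1}|^2+Cga_{t-1}^2.
\end{gather*}
Condition on $y_0$, and let $A_t=(1+g)^{-2t}\E a_t^2$ and $B_t=(1+g)^{-2t}\E|y_t|^2$. For some $g'=(1-o(1))g$,
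\[
0\le A_t-A_{t-1}\le\frac{Cg}{n}B_{t-1},\qquad B_t\le(1-g')B_{t-1}+CgA_{t-1}.
\]
Summing these gives $B_t\le e^{-g't}+CA_t$ and $A_t-a_0^2\le C(1+gtA_t)/n$. Hence, for $t\le t_*:=\lceil\Gamma/g'\rceil$,
\begin{equation}\label{eq:oja}
\operatorname{Var}\big((1+g)^{-t}a_t\big)=A_t-a_0^2\le\frac Cn(1+a_0^2\ln N),\qquad B_t\le e^{-g't}+C\Big(a_0^2+\frac1n\Big).
\end{equation}
These bounds hold for every unit vector $y_0$, and also when there is no rounding.

We claim that $|y_{t_*}|/|a_{t_*}|$ is bounded in probability. With a cue, $nm^2\to\infty$, so $a_0/m\to1$ in probability. The claim then follows from \eqref{eq:oja}.

Without a cue, \eqref{eq:oja} shows that $\sqrt n(1+g)^{-t_*}|y_{t_*}|$ is bounded in probability. To bound $|a_{t_*}|$ from below, put $\Phi_t=K_{t_*}\cdots K_{t+1}$ and write
\[
a_{t_*}=u\cdot\Phi_0y_0+\sum_{t=1}^{t_*}u\cdot\Phi_td_t.
\]
By \eqref{eq:oja} without rounding, $\E(u\cdot\Phi_td)^2\le C(1+g)^{2(t_*-t)}((u\cdot d)^2+|d|^2/n)$ for fixed $d$. The terms of the sum are orthogonal, so its second moment is at most
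\[
C(1+g)^{2t_*}\rho^{-2}\sum_{t<t_*}\E B_t\le\frac{C(1+g)^{2t_*}}{\rho^2g}=o\Big(\frac{(1+g)^{2t_*}}{n}\Big).
\]
Given $\Phi_0$, the first term is distributed as $|\Phi_0^\top u|$ times one coordinate of a uniform unit vector in $\mathbb R^n$. Moreover $|\Phi_0^\top u|\ge u\cdot\Phi_0u$, and $(1+g)^{-t_*}u\cdot\Phi_0u\to1$ in probability by \eqref{eq:oja} with $a_0=1$. So $(1+g)^{t_*}/(\sqrt n|a_{t_*}|)$ is bounded in probability, which proves the claim.

This step uses $t_*=(1+o(1))\gamma_cN\Gamma/((1-\eps)\phi)$ examples.

\smallskip\noindent\emph{Step 2: reading off the signal.}
Replacing $\bxi$ by $-\bxi$ changes neither $|Q|$ nor the law of the later examples, so we may assume $a_{t_*}>0$. Partition all $N$ sites into groups $G_1,G_2,\dots$ of size $n'=\lfloor\eps\phi N/12\rfloor$, the last possibly smaller. Choose $G_1$ disjoint from the first $n$ sites. Put $\Theta=(\Gamma/\ln(2/\phi))^{1/2}$, which tends to infinity.

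Round $j$ uses a unit vector $v\in\mathbb R^N$ that vanishes on $G_j$. For $j=1$ it is proportional to $w_{t_*}$, padded with zeros. For $j\ge2$ it is proportional to the vector of the signs $\sigma_i$ already chosen, padded with zeros. The student reads $M_j=\lceil\Theta N^2/(jn')\rceil$ new examples. For each $i\in G_j$ it accumulates the integer $\sum_t[v\cdot\bs^t]\,s_i^t$, and it stores the sign of the total as $\sigma_i$.

The counters never exceed $N^2$ in absolute value, so they take at most $3n'\log_2N\le\eps bN/2$ bits. In round $1$ they fit alongside $w_{t_*}$, which is then erased. In later rounds they fit alongside the at most $N$ stored signs, because $b\ge2$. The number of examples used is
\[
\sum_jM_j\le\frac{C\Theta N\ln(2/\phi)}{\phi}=o\Big(\frac{N\Gamma}{\phi}\Big).
\]

By \eqref{eq:cw}, the total at site $i$ has conditional mean $M_j\lambda_N(v\cdot\bxi)\xi_i/N$ and variance at most $CM_j$. When $v\cdot\bxi>0$, Chebyshev's inequality bounds the conditional probability of $\sigma_i\ne\xi_i$ by
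\[
\frac{Cjn'}{\Theta(v\cdot\bxi)^2}.
\]
Put $p=\Theta^{-1/2}$. In round $1$ this bound is at most $p$, outside an event of vanishing probability, by Step 1. In round $j\ge2$ it is at most $p$ whenever at most a quarter of the earlier signs are wrong, since then $v\cdot\bxi\ge\frac12\sqrt{(j-1)n'}$.

Let $e_j\in[0,1]$ be the number of errors in $G_j$ divided by $n'$, and set it to $0$ once one of these conditions has failed. Its conditional mean is at most $p$. Chernoff's bound with parameter $\ln(1/p)$ gives
\[
\PP(e_1+\dots+e_j>j/4)\le(2p^{1/4})^j,
\]
and the sum of these bounds over $j$ tends to $0$. So, with probability tending to $1$, the conditions never fail. The expected fraction of wrong signs is then at most $2p+o(1)$, and $\E|Q|\to1$. It remains to choose $\eps$ with $(1-\eps)^{-1}<1+\delta$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{acmt} F.~Alemanno, L.~Camanzi, G.~Manzan and D.~Tantari. Hopfield model with planted patterns: a teacher-student self-supervised learning model. arXiv:2304.13710, 2023.
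\bibitem{hopfield} J.~J.~Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA} 79, 1982.
\bibitem{bgst} A.~Barra, G.~Genovese, P.~Sollich and D.~Tantari. Phase transitions in restricted Boltzmann machines with generic priors. \emph{Phys. Rev. E} 96, 2017.
\bibitem{amitfusi} D.~J.~Amit and S.~Fusi. Learning in neural networks with material synapses. \emph{Neural Comput.} 6, 1994.
\bibitem{bennafusi} M.~K.~Benna and S.~Fusi. Computational principles of synaptic memory consolidation. \emph{Nat. Neurosci.} 19, 2016.
\bibitem{oja} E.~Oja. Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.} 15, 1982.
\bibitem{vdbr} C.~Van den Broeck and P.~Reimann. Unsupervised learning by examples: on-line versus off-line. \emph{Phys. Rev. Lett.} 76, 1996.
\bibitem{bgj} G.~Ben Arous, R.~Gheissari and A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. \emph{J. Mach. Learn. Res.} 22, 2021.
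\bibitem{dey} A.~Dey. The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914, 2026.
\bibitem{raz} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{J. ACM} 66, 2019.
\bibitem{ssv} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019.
\bibitem{dh} R.~Dudeja and D.~Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.} 52, 2024.
\bibitem{ghps} S.~Garg, J.~Hastings, C.~Pabbaraju and V.~Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
\bibitem{mst} Memory-sample tradeoffs in high-dimensional statistics. Preprint, arXiv:2612.42591.
\bibitem{bgw} M.~Braverman, S.~Garg and D.~P.~Woodruff. The coin problem with applications to data streams. \emph{FOCS}, 2020.
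\bibitem{bgz} M.~Braverman, S.~Garg and O.~Zamir. Tight space complexity of the coin problem. \emph{FOCS}, 2021.
\bibitem{wwd} Z.~Wu, Z.~Wang and M.~Deng. The cost of working memory in streaming mean estimation. arXiv:2610.39540, 2026.
\bibitem{bgl} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{bho} L.~P.~Barnes, Y.~Han and A.~\"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.} 21, 2020.
\bibitem{marton} K.~Marton. A measure concentration inequality for contracting Markov chains. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier} 20, 1970.
\end{thebibliography}

\end{document}
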